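# Demand Response with Quadratic Temporal Preferences: the Share of the Gain that Nonnegative, Budget-Balanced Billing Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Demand Response program is useful only if it improves on the profiles that consumers would choose without it. We ask what share of the best possible improvement a billing mechanism can guarantee at equilibrium. Consumers have fixed daily energies, private power bounds and private quadratic discomfort. Bills must be nonnegative and add up to the system cost. For convex hourly costs, no mechanism guarantees more than $\kappa^*(2-\kappa^*)$, where $\kappa^*$ is the worst ratio, capped at one, of the system cost to the sum of the costs that consumers could each avoid alone. We attain this bound for quadratic costs with nonnegative coefficients and $N\ge3$ equal energies. For all smooth costs with positive second derivative, we attain it up to an error of the order of the largest individual energy. For polynomial costs with nonnegative coefficients and degree at most $k<N$, we find the exact worst-case share. It tends to $(2k-1)/k^2$ as $N$ grows, that is, to $3/4$ for quadratic costs. Daily proportional billing guarantees less than $2/N$, and hourly proportional billing can do worse than no program.

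## I. Introduction

Demand Response (DR) uses bills to move flexible consumption, such as electric vehicle charging, towards cheap hours. Since each bill depends on everybody's consumption, a billing mechanism defines a game. Two mechanisms are standard. Daily Proportional (DP) billing [2] divides the cost of the day in proportion to daily energies. Hourly Proportional (HP) billing [3] divides the cost of each hour in proportion to the loads of that hour.

Jacquot, Beaude, Gaubert and Oudjane [1] gave each consumer a preferred profile and a quadratic discomfort for leaving it. They found, in a two-period model and in simulations, that preferences reverse the ranking: DP is optimal without them, but HP performs better with them. A provider does not observe preferences, so this raises a design question. Which mechanism should it use, among all those that recover the cost and pay nobody to consume?

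Bounds on the Price of Anarchy (PoA) of HP [4], [5] do not answer this question. They concern one mechanism, and a PoA close to one is compatible with a program that does harm. We therefore measure the share of the attainable gain that is achieved, as is common for electricity tariffs [6].

The closest theory is that of cost sharing. Groves payments [7], applied to DR in [8], give efficiency but generally do not balance the budget. Holmström [9] showed that balanced sharing of a joint outcome dilutes incentives. For elastic demands, Moulin [10] proved that efficiency and budget balance are compatible exactly for polynomial costs of degree below $N$, using cost shares that may be negative. Moulin [11] also introduced the guaranteed surplus, studied further in [12], [13]. For serial sharing of a quadratic cost, it vanishes like $2/\ln N$. Our criterion adapts his to the model of [1], with the preferred profile as the reference point. To our knowledge, the best guarantee in this model was not known for any nonlinear cost.

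This paper makes the following contributions, all for quadratic discomfort and nonnegative, budget-balanced bills.

- We bound the guarantee of every mechanism by an explicit function of the costs and energies (Thm. 1). Bills may be discontinuous, nonconvex or personalized.
- We attain the bound for quadratic costs with nonnegative coefficients and $N\ge 3$ equal energies (Thm. 3). For arbitrary energies, we find the exact worst case over polynomial costs with nonnegative coefficients and degree at most $k<N$ (Thm. 4).
- We attain the bound up to $O(\max_nE_n)$ for all $C^\infty$ hour-dependent costs with positive second derivative, where $E_n$ is the energy of consumer $n$ (Thm. 5). The curvature assumption cannot simply be dropped (Thm. 6).

Like DP, all the mechanisms we construct are exactly optimal when discomfort has zero weight.

Several ingredients are borrowed. Balancing each monomial through the agents absent from it comes from [10], [14]. Alternating sums over a cube are used in [15], and our upper bound uses an envelope argument in the spirit of [16]. Non-polynomial costs are handled with the preparation and division theorems of Malgrange and Mather [17], [18].

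Sec. II presents the game and Sec. III the metrics. Sec. IV contains the general results, and Sec. V applies them to the two-period framework of [1].

## II. Context and Energy Consumption Game

### A. Temporal preferences

A provider serves $N\ge2$ consumers over $H\ge2$ hours. Consumer $n$ needs an energy $E_n>0$ and has a profile $\ell_n$ in
$$\Delta_n:=\{y\in\mathbb R_+^H:\ \textstyle\sum_h y^h=E_n\}.$$
We write $E=\sum_nE_n$, $w_n=E_n/E$, $L=\sum_n\ell_n$ and $L_{-n}=L-\ell_n$. The simplex of aggregated profiles $L$ is denoted by $\Delta$. A *shift* is a vector $v=e_h-e_{h'}$ with $h\ne h'$.

The *preferences* of consumer $n$ consist of:

- lower and upper power bounds for each hour, which define a nonempty set $\mathcal L_n\subset\Delta_n$;
- a preferred profile $\hat\ell_n\in\mathcal L_n$;
- a weight $\lambda_n\ge0$.

A consumer is *frozen* if $\mathcal L_n$ is a single point.

### B. Billing mechanisms

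Hour $h$ has a convex nondecreasing cost $C_h:\mathbb R_+\to\mathbb R_+$ with $C_h(0)=0$. The effect of nonflexible load is included in $C_h$. The system cost is $\mathcal C(L)=\sum_hC_h(L^h)$, also written $\mathcal C(\ell)$. Costs and energies form the *environment*, which the provider knows.

**Definition 1.** A *mechanism* is a family of functions $b_n:\prod_m\Delta_m\to\mathbb R$ such that
$$b_n\ge0,\qquad \textstyle\sum_nb_n=\mathcal C .$$
It may depend on the environment, but not on the preferences.

Examples are $b_n^{\rm DP}=w_n\mathcal C$ and $b_n^{\rm HP}=\sum_h\ell_n^hC_h(L^h)/L^h$.

### C. Energy consumption game

Consumer $n$ minimizes
$$b_n(\ell)+\lambda_n|\ell_n-\hat\ell_n|^2$$
over $\mathcal L_n$, where $|\cdot|$ is the Euclidean norm. The game of [1], with preference factor $\alpha<1$ and individual weights $\omega_n$, corresponds to $\lambda_n=\alpha\omega_n/(1-\alpha)$. We consider pure Nash equilibria (NE).

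Put $\langle x,y\rangle=\sum_n\lambda_n\,x_n\cdot y_n$, with associated seminorm $\|\cdot\|$. The social cost is $\mathrm{SC}(\ell)=\mathcal C(\ell)+\|\ell-\hat\ell\|^2$, and $\ell^*$ denotes any minimizer over $\prod_n\mathcal L_n$. The PoA is the largest ratio $\mathrm{SC}(x)/\mathrm{SC}(\ell^*)$ over equilibria $x$.

## III. Social Gain versus System Savings

Without a program, consumption is $\hat\ell$. The *system savings* and the *social gain* of a profile are
$$S(\ell):=\mathcal C(\hat\ell)-\mathcal C(\ell),\qquad G(\ell):=S(\ell)-\|\ell-\hat\ell\|^2 .$$

**Definition 2** (Guaranteed shares). A mechanism guarantees the *social share* $\sigma\in[0,1]$ if, for all preferences, a NE exists and every NE $x$ satisfies $G(x)\ge\sigma G(\ell^*)$. It guarantees the *system share* $\tau\in[0,1]$ if the same holds with $S(x)\ge\tau S(\ell^*)$.

These correspond to the two viewpoints of [1], those of society and of the provider. In a given environment, $\sigma^*$ and $\tau^*$ denote the suprema of the shares that can be guaranteed, or zero if none can.

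**Definition 3** (Avoidable cost). The cost that consumer $n$ could avoid alone is
$$r_n(\ell):=\mathcal C(\ell)-\min_{y\in\Delta_n}\mathcal C(y,\ell_{-n}).$$
We let $\kappa^*$ be the largest $\kappa\le1$ such that $\kappa\sum_nr_n(\ell)\le\mathcal C(\ell)$ for all $\ell$.

Throughout, $\Phi(\kappa):=\kappa(2-\kappa)$. It is an increasing bijection of $[0,1]$.

## IV. Properties

### A. A limit for all mechanisms

We first show that a guarantee forces the bill to follow the system cost along every shift. No regularity of the bill is needed.

**Lemma 1.** *Suppose that a mechanism guarantees the social share $\Phi(\kappa)$ or the system share $\kappa$, with $0<\kappa\le1$. Fix $\ell_{-n}$ and a segment $\{\ell_n+tv:0\le t\le T\}\subset\Delta_n$, where $v$ is a shift. Let $f(t)$ be the bill of $n$ and $c(t)$ the system cost on this segment. If $c$ is strictly decreasing, then*
$$f(0)-\inf f\ \ge\ \kappa\,\big(c(0)-c(T)\big).$$

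*Proof:* Freeze the other consumers. Give $n$ the segment as feasible set, and the discomfort $\omega(t-s)^2$, with $s\in[0,T]$ and $\omega$ a positive integer. Equilibria are the minimizers in
$$U_\omega(s):=\min_t\,\{f(t)+\omega(t-s)^2\}.$$
Choose one, $t_\omega(s)$, and put $p_\omega(s)=2\omega(t_\omega(s)-s)$. The function $U_\omega$ is a minimum of uniformly Lipschitz functions of $s$. Hence it is Lipschitz, and $U_\omega'=-p_\omega$ wherever it is differentiable.

Fix $s\in(0,T)$ where $c$ is differentiable, and let $g=-c'(s)>0$. By convexity, a displacement $p/(2\omega)$ from $s$ gives
$$\omega S\le gp/2,\qquad \omega G\le\big(g^2-(g-p)^2\big)/4 .$$
As $\omega\to\infty$, both are equalities up to $o(1)$, uniformly for bounded $p$. The social optimum has $G\ge0$, hence $p\in[0,2g]$. It follows that its $p$ tends to $g$, that $\omega S(\ell^*)\to g^2/2$ and that $\omega G(\ell^*)\to g^2/4$.

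Either guarantee therefore implies $p_\omega(s)\ge0$ and $\liminf_\omega p_\omega(s)\ge\kappa g$. Moreover,
$$f(0)-\inf f\ \ge\ U_\omega(0)-U_\omega(T)=\int_0^Tp_\omega(s)\,ds .$$
Fatou's lemma concludes the proof. ∎

**Theorem 1.** *In every environment, $\sigma^*\le\Phi(\kappa^*)$ and $\tau^*\le\kappa^*$.*

*Proof:* Take a mechanism and $\kappa$ as in Lemma 1. We show that $b_n\ge\kappa r_n$. Summing over $n$ then gives $\kappa\le\kappa^*$.

Fix $\ell_{-n}$ and $0<\kappa'<\kappa$. For $y\in\Delta_n$, write $f(y)$ for the bill of $n$ and $c(y)$ for the system cost. Let $\mu=\inf(f-\kappa'c)$, and let $y_j\to y$ be a minimizing sequence.

Suppose that $y$ does not minimize $c$. Since $c$ is separable and convex, there are a shift $v=e_h-e_{h'}$ and $T\in(0,y^{h'})$ with $c(y+Tv)<c(y)$. For some $\eta>0$ and all large $j$, the segment $[y_j,y_j+Tv]$ lies in $\Delta_n$ and $c$ drops by at least $\eta$ along it. Let $y_j'$ be the first minimizer of $c$ on this segment.

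On $[y_j,y_j']$, the cost is strictly decreasing and $f\ge\mu+\kappa'c(y_j')$. Lemma 1 gives
$$f(y_j)-\kappa'c(y_j)\ \ge\ \mu+(\kappa-\kappa')\eta ,$$
which contradicts the choice of $(y_j)$.

So $y$ minimizes $c$. As $f\ge0$, we get $\mu\ge-\kappa'\min c$, that is, $b_n\ge\kappa'r_n$. Let $\kappa'\to\kappa$. ∎

Asking consumers to report their preferences truthfully does not help.

**Corollary 1.** *The same bounds hold for every deterministic mechanism that collects reported preferences and assigns profiles feasible for the reports, with nonnegative payments summing to $\mathcal C$, if truthful reporting is a dominant strategy. Shares are then evaluated at the truthful outcome.*

*Proof:* Let $b_n(\ell)$ be the payment of $n$ when all consumers report being frozen at $\ell$ with zero weight. Keep these reports for the others, and suppose that $n$, with arbitrary preferences, receives $x_n$ and pays $\pi$.

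A consumer frozen at $x_n$ could imitate this report, so $b_n(x_n,\ell_{-n})\le\pi$. Conversely, $n$ could report being frozen at any point of $\mathcal L_n$. Thus $x_n$ minimizes bill plus discomfort under $b$. The two proofs above use only one such minimizer for each choice of preferences, so they apply unchanged. ∎

We can now evaluate the two standard mechanisms. For DP, Lemma 1 gives $\kappa\le\min_nw_n\le1/N$ whenever $\mathcal C$ is not constant. Its social share is thus at most $\Phi(1/N)<2/N$.

For HP, take two hours with $C_1(x)=x^2$ and $C_2(x)=x+x^2$. Let $E_n=1/N$, $\mathcal L_n=\Delta_n$, $\lambda_n=\lambda$ and $\hat\ell_n=(\frac34,\frac14)/N$. The preferred profile already has the minimal system cost, $7/8$. The first-order conditions give the equilibrium load
$$L^1=\frac34+\frac{N-1}{4(N+1+2\lambda)} .$$
Both $S$ and $G$ are negative there. As $N\to\infty$, the program multiplies the system cost by $8/7$.

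### B. Pass-through and guarantees

In this subsection the costs are continuously differentiable.

**Definition 4** (Pass-through). A mechanism has *pass-through* $\kappa\in(0,1]$ with *error* $\varepsilon\in[0,\frac12)$ if each $b_n$ is continuous, is convex and differentiable in $\ell_n$, and satisfies
$$|\kappa\,\partial_v\mathcal C-\partial_vb_n|\le\varepsilon\,|\partial_vb_n|$$
for every shift $v$ of $\ell_n$ within $\Delta_n$. The pass-through is *exact* if $b_n-\kappa\mathcal C$ does not depend on $\ell_n$.

With exact pass-through, the game has the potential $\kappa\mathcal C+\|\ell-\hat\ell\|^2$. Best response dynamics is then a block coordinate minimization, as in [1]. A consumer needs only the aggregated load to compute a best response.

**Theorem 2.** *A mechanism with pass-through $\kappa$ and error $\varepsilon$ guarantees the shares*
$$\sigma=\frac{\kappa(2-\kappa-2\varepsilon)}{(1+\varepsilon)^2},\qquad \tau=\frac{\kappa(1-\varepsilon)}{(1+\varepsilon)^2}.$$
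*Its PoA is at most $1/\sigma$. If all weights are zero, every NE is optimal.*

*Proof:* A NE $x$ exists because the game is continuous and convex [19]. Put $z=x-\hat\ell$. For a shift $v$ that is feasible at $x_n$, optimality gives $-\partial_vb_n\le2\lambda_nz_n\cdot v$. As $t\mapsto t+\varepsilon|t|$ is increasing,
$$-\kappa\,\partial_v\mathcal C(x)\le2\lambda_n\big(z_n\cdot v+\varepsilon|z_n\cdot v|\big).$$

Let $y$ be feasible. Write $y_n-x_n=\sum_vt_vv$ with $t_v\ge0$, using only shifts from hours where $y_n<x_n$ to hours where $y_n>x_n$. These shifts are feasible at $x_n$, and $\sum_vt_v|z_n\cdot v|\le|z_n|\,|y_n-x_n|$. Summing and using the convexity of $\mathcal C$, we get
$$\kappa\big(S(y)-S(x)\big)\le2\langle z,y-x\rangle+2\varepsilon\|z\|\,\|y-x\|.\tag{1}$$

Put $A=2(1-\varepsilon)/\kappa>1$, $B=2(1+\varepsilon)/\kappa$, $u=\|z\|$ and $u_*=\|\ell^*-\hat\ell\|$. Taking $y=\hat\ell$ and then $y=\ell^*$ in (1) gives
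$$S(x)\ge Au^2,\qquad G(x)\ge(A-1)u^2,\tag{2}$$
$$G(\ell^*)-G(x)\le Buu_*-(A-1)u^2-u_*^2 .\tag{3}$$

*Social share.* Maximizing over $u_*$ bounds the right side of (3) by $(B^2/4-A+1)u^2$. This coefficient is nonnegative because $B\ge A$. By (2),
$$G(\ell^*)\le \frac{B^2}{4(A-1)}\,G(x)=\frac{G(x)}{\sigma}.$$

*PoA.* Maximizing over $u$ instead gives $\mathrm{SC}(x)-\mathrm{SC}(\ell^*)\le(1/\sigma-1)u_*^2$. We have $u_*^2\le\mathrm{SC}(\ell^*)$, and $u_*=0$ when all weights vanish.

*System share.* Let $d=\|\ell^*-x\|$. Optimality of $\ell^*$ and convexity give
$$S(\ell^*)-S(x)\ge2\langle z,\ell^*-x\rangle+2d^2.$$
Together with (1), this yields $\kappa d\le(1-\kappa+\varepsilon)u$. Using (1) again, then (2) and $B\ge A$,
$$S(\ell^*)\le S(x)+Bud\le\frac BA\,\frac{1+\varepsilon}{\kappa}\,S(x)=\frac{S(x)}{\tau}.\qquad∎$$

For $\varepsilon=0$ the shares are $\Phi(\kappa)$ and $\kappa$, the quantities of Thm. 1. It remains to reach a high pass-through with bills that are nonnegative and balanced.

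### C. Optimal mechanisms for quadratic and polynomial costs

**Theorem 3.** *Let $C_h(x)=a_hx+q_hx^2$ with $a_h,q_h\ge0$, and suppose that $N\ge3$ consumers have equal energies. Then there is a mechanism with exact pass-through $\kappa^*$. Consequently,*
$$\sigma^*=\Phi(\kappa^*),\qquad\tau^*=\kappa^*,$$
*and this one mechanism attains both.*

*Proof:* Write $\kappa=\kappa^*$ and $Q(y)=\sum_hq_h(y^h)^2$. The function
$$\varphi(Y):=\min_{y\in\Delta_1}\{\mathcal C(Y+y)-\mathcal C(Y)\}$$
is nonnegative. It is concave, being a minimum of affine functions of $Y$. Expanding the squares gives
$$\sum_nr_n=a\cdot L+2Q(L)-\sum_nQ(\ell_n)-\sum_n\varphi(L_{-n}).$$
This is at most $2\mathcal C$, so $\kappa\ge\frac12$.

Let $Z=\mathcal C-\kappa\sum_nr_n\ge0$ and $\zeta(y)=Z(y,\dots,y)/N\ge0$. Using $Q(L)=N\sum_nQ(\ell_n)-\sum_{n<m}Q(\ell_n-\ell_m)$, we obtain
$$Z=\sum_n\zeta(\ell_n)+(2\kappa-1)\sum_{n<m}Q(\ell_n-\ell_m)+\kappa\sum_nJ_n,\tag{4}$$
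where
$$J_n:=\varphi(L_{-n})-\frac1{N-1}\sum_{m\ne n}\varphi\big((N-1)\ell_m\big)$$
is nonnegative by concavity.

Every term of (4) is nonnegative and is independent of some consumer. We charge each term to such consumers:
$$b_n=\kappa r_n+\kappa J_n+\frac{1}{N-1}\sum_{m\ne n}\zeta(\ell_m)+\frac{2\kappa-1}{N-2}\sum_{\substack{m<m'\\ m,m'\ne n}}Q(\ell_m-\ell_{m'}).$$
These bills are continuous and nonnegative, and they sum to $\mathcal C$. Also $b_n-\kappa\mathcal C$ does not depend on $\ell_n$. Thms. 1 and 2 conclude the proof. ∎

**Corollary 2.** *Under the assumptions of Thm. 3, for all preferences, the system cost and the social cost at equilibrium are at most those of DP.*

*Proof:* Here DP has exact pass-through $1/N<\kappa^*$. In both games, equilibria minimize the convex differentiable potential. Let $c$ and $d$ be the changes in system cost and total discomfort when DP is replaced. Then $c/N+d\ge0\ge\kappa^*c+d$. Hence $c\le0$ and $c+d\le0$. ∎

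We next allow arbitrary energies. Define
$$\kappa_{N,k}:=\frac1{N\big(1-(1-1/N)^k\big)} .$$
This number is at least $1/k$ and tends to $1/k$ as $N\to\infty$.

**Theorem 4.** *Let $2\le k<N$. Consider the environments with $N$ consumers whose costs are polynomials of degree at most $k$ with nonnegative coefficients. Each has a mechanism with exact pass-through $\kappa_{N,k}$. Over these environments, with any horizon and any energies,*
$$\inf\sigma^*=\Phi(\kappa_{N,k}),\qquad\inf\tau^*=\kappa_{N,k}.$$

*Proof:* Put $\kappa=\kappa_{N,k}$. First charge consumer $n$ the amount $\kappa(\mathcal C(L)-\mathcal C(L_{-n}))\ge0$. It suffices to write the uncovered cost as a sum of nonnegative terms involving at most $k$ consumers each. Since $k<N$, each term can then be charged to consumers absent from it.

By linearity, consider one hour with loads $x_n$, total $X$ and cost $X^j$, where $1\le j\le k$. Let $y_n=X-x_n$, whose mean is $\bar y=(1-1/N)X$. The uncovered cost is
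$$\Big(1-\frac{\kappa}{\kappa_{N,j}}\Big)X^j+\kappa\Big(\sum_ny_n^j-N\bar y^{\,j}\Big).$$
The first term has nonnegative coefficients, since $\kappa\le\kappa_{N,j}$. For the second, telescoping gives
$$\sum_ny_n^j-N\bar y^{\,j}=\frac1N\sum_{i=1}^{j-1}\bar y^{\,j-1-i}\sum_{n<m}(y_n-y_m)(y_n^i-y_m^i).$$
This is a nonnegative combination of products of $(x_n-x_m)^2$ with monomials of degree $j-2$. Each product involves at most $j$ consumers, as required. Thm. 2 gives the lower bounds.

For the upper bounds, take $C_h(x)=x^k$ and $E_n=1/N$, and put all load in one hour. Then $\mathcal C=1$. A consumer can spread her energy evenly over the other hours, so
$$r_n\ge1-(1-1/N)^k-N^{-k}(H-1)^{1-k}.$$
Apply Thm. 1 and let $H\to\infty$. ∎

For quadratic costs, $\kappa_{N,2}=N/(2N-1)$ and the mechanism can be written
$$b_n=\frac1{2N-1}\Big[N\big(\mathcal C(L)-\mathcal C(L_{-n})\big)+a\cdot L_{-n}+\frac1{N-2}\sum_{\substack{m<m'\\ m,m'\ne n}}Q(\ell_m-\ell_{m'})\Big].$$
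For any $N\ge3$ and any energies, it guarantees a social share above $3/4$ and a system share above $1/2$. Neither constant can be improved uniformly. Its PoA is below $4/3$ for every $\alpha<1$ and equals one at $\alpha=0$.

### D. General smooth costs

For small consumers, $\sum_nr_n$ is approximated by
$$\Gamma(L):=\sum_hL^hC_h'(L^h)-E\min_hC_h'(L^h).$$
Let $\kappa_\infty$ be the largest $\kappa\le1$ such that $\kappa\Gamma\le\mathcal C$ on $\Delta$.

**Theorem 5.** *Fix $H$, $E$ and costs $C_h$ that are $C^\infty$ with $C_h''>0$ on $[0,E]$. Let $\delta=\max_nE_n$. For all small enough $\delta$, there is a mechanism with pass-through $\kappa_\infty-O(\delta)$ and error $O(\delta)$. Moreover $\kappa^*=\kappa_\infty+O(\delta)$. Consequently,*
$$\Phi(\kappa^*)-O(\delta)\le\sigma^*\le\Phi(\kappa^*),\qquad\kappa^*-O(\delta)\le\tau^*\le\kappa^* .$$
*The constants depend only on $H$, $E$ and the costs.*

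For instance, $\kappa_\infty=1$ if all marginal costs on $[0,E]$ lie within a factor two of each other. Almost the whole gain can then be guaranteed.

Approximating the costs by polynomials does not prove this theorem. When two hours have equal marginal costs, the incentive to shift between them must vanish exactly, or the program may cause discomfort for no savings. We use polynomials whose coefficients depend on $L$, but are stationary under such shifts.

**Lemma 2.** *Under the assumptions of Thm. 5, there are polynomials $p_h(t;L)$ in $t$, of bounded degree and with coefficients smooth in $L$, such that for all $L\in\Delta$*
$$p_h(L^h;L)=C_h'(L^h),\qquad\partial_tp_h(L^h;L)=C_h''(L^h).\tag{5}$$
*In addition, there is a constant $K$ such that each coefficient $\beta$ satisfies, on $\Delta$ and for every shift $v$,*
$$|\partial_v\beta|\le K\,|\partial_v\mathcal C|.\tag{6}$$

We use two classical results.

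*Preparation theorem* [17]. Let $\Theta$ be a smooth map defined near a point $x$. Let $R$ be the ring of germs of smooth functions at $x$, and $I$ the ideal generated by the components of $\Theta-\Theta(x)$. If $R/I$ has finite dimension, then $R$ is a finitely generated module over the ring of germs $\beta\circ\Theta$ with $\beta$ smooth.

*Division theorem* [18]. For $f\in C_c^\infty(\mathbb R)$ and $d\ge1$, there are smooth functions $q$ on $\mathbb R\times\mathbb R^d$ and $\rho_i$ on $\mathbb R^d$ such that
$$f(t)=\Big(t^d+\sum_{i<d}u_it^i\Big)q(t,u)+\sum_{i<d}\rho_i(u)\,t^i.$$

*Proof of Lemma 2:* Extend each $C_h$ from $[0,E]$ to a smooth function on $\mathbb R$ with compact support. Define $\Theta=(\theta_j)_{0\le j<H^2}$ on $\mathbb R^H$ by
$$\theta_j(L)=\sum_h\int_0^{L^h}C_h'(t)^j\,dt .$$
For $v=e_h-e_{h'}$ we have $\partial_v\theta_j=C_h'(L^h)^j-C_{h'}'(L^{h'})^j$, which is $O(|\partial_v\mathcal C|)$ on $\Delta$. So (6) holds for every smooth function of $\Theta$. We construct coefficients of this form.

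*Step 1: $R/I$ has finite dimension at every $L_0\in\Delta$.* Put $\xi=L-L_0$ and $\gamma_h=C_h''(L_0^h)>0$. For every polynomial $\psi$ of degree less than $H^2$, the ideal $I$ contains
$$\sum_h\int_{L_0^h}^{L^h}\psi(C_h'(t))\,dt .\tag{7}$$
Group the hours by their marginal cost at $L_0$. For a group $\mathcal A$ with marginal cost $\pi$, and $1\le j\le|\mathcal A|$, take
$$\psi(p)=(p-\pi)^{j-1}\prod_{\pi'\ne\pi}(p-\pi')^H,$$
where $\pi'$ ranges over the marginal costs of the other groups. Its degree is at most $H^2-1$. The hours outside $\mathcal A$ contribute $O(|\xi|^{H+1})$ to (7). Hence the lowest-order Taylor term of (7) is a nonzero multiple of
$$F_{\mathcal A,j}(\xi)=\sum_{h\in\mathcal A}\gamma_h^{-1}(\gamma_h\xi_h)^j .$$

By a standard argument for weighted power sums, these forms have no common complex zero other than $0$. Indeed, suppose the numbers $\gamma_h\xi_h$, $h\in\mathcal A$, take the distinct nonzero values $z_1,\dots,z_m$, with $m\ge1$. Then $\sum_iW_iz_i^j=0$ for $1\le j\le m$, with positive weights $W_i$. This contradicts the invertibility of the Vandermonde matrix.

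By the Nullstellensatz, all monomials of some degree $d$ lie in the ideal generated by the forms. If $\mathfrak m$ is the maximal ideal of $R$, this gives $\mathfrak m^d\subset I+\mathfrak m^{d+1}$. Nakayama's lemma yields $\mathfrak m^d\subset I$. Thus $R/I$ has finite dimension, and $L_0$ is isolated in its fibre under $\Theta$.

*Step 2: a polynomial equation for $L^h$.* By the preparation theorem and the Cayley–Hamilton theorem, near $L_0$ the coordinate $L^h$ is a root of a monic polynomial whose coefficients are smooth functions of $\Theta(L)$.

Fix $\vartheta_0\in\Theta(\Delta)$. Its fibre in $\Delta$ is compact and discrete, hence finite. Multiply the polynomials attached to the points of this fibre. We get a monic polynomial $\Pi(t;\vartheta)$, smooth in $\vartheta$ near $\vartheta_0$. By compactness of $\Delta$, there is a neighbourhood $U$ of $\vartheta_0$ such that $\Pi(L^h;\Theta(L))=0$ whenever $L\in\Delta$ and $\Theta(L)\in U$.

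*Step 3: division.* Divide $C_h'$ by $\Pi(\cdot\,;\vartheta)^2$. The remainder is a polynomial in $t$ with coefficients smooth in $\vartheta$. It agrees with $C_h'$ to first order at each real root of $\Pi$, so it satisfies (5) when $\Theta(L)\in U$.

Cover $\Theta(\Delta)$ by finitely many such sets $U$, and combine the remainders with a smooth partition of unity in $\vartheta$. This preserves (5). ∎

*Proof of Theorem 5:*

*Balanced transfers.* Let $P$ be a polynomial on $\mathbb R^H$ of degree at most $D$ with $P(0)=0$, and assume $D\delta\le E/2$. Expand $P(\sum_m\ell_m)$ as a sum of terms $\mu$, each a multiple of a monomial in the individual loads. Let $T_\mu$ be the set of consumers appearing in $\mu$, and $E_\mu\le D\delta$ their total energy. Define
$$t_n[P]=\sum_{\mu:\,n\in T_\mu}\mu\ -\sum_{\mu:\,n\notin T_\mu}\frac{|T_\mu|\,E_n}{E-E_\mu}\,\mu .$$
These transfers are linear in $P$ and sum to zero. Moreover, $t_n[P]-P(L)$ does not depend on $\ell_n$.

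Suppose the coefficients of $P$ are bounded. The first sum equals $P(L)-P(L_{-n})=\nabla P(L)\cdot\ell_n+O(E_n^2)$. Summing over $n$ gives $\sum_\mu|T_\mu|\mu=\nabla P(L)\cdot L+O(\delta)$. Replacing the coefficients of $P$ by their absolute values shows that $\sum_\mu|\mu|=O(1)$ and $\sum_{\mu:\,n\in T_\mu}|\mu|=O(\delta)$. Therefore
$$t_n[P]=\nabla P(L)\cdot(\ell_n-w_nL)+O(\delta E_n),\tag{8}$$
and in particular $t_n[P]=O(\delta)$.

*The mechanism.* Let $P_L(y)=\sum_h\int_0^{y^h}p_h(t;L)\,dt$. Its degree is bounded independently of $N$. Put $\kappa=\kappa_\infty-M\delta$ for a constant $M$, and
$$b_n(\ell)=w_n\mathcal C(L)+\kappa\,t_n[P_L](\ell).$$
These bills sum to $\mathcal C$. By (5) and (8),
$$b_n\ge w_n\big(\mathcal C-\kappa\Gamma-O(\delta)\big).$$
We have $\min_\Delta\mathcal C>0$, so $\kappa_\infty>0$. Also $\mathcal C-\kappa\Gamma\ge(1-\kappa/\kappa_\infty)\,\mathcal C\ge M\delta\min_\Delta\mathcal C$. Hence the bills are nonnegative for $M$ large enough.

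*Pass-through.* Let $u$ be a direction with $\sum_hu^h=0$. Write $\partial_uP_L$ for the polynomial obtained by differentiating the coefficients of $P_L$ along $u$. By (5), differentiating $b_n$ in $\ell_n$ gives
$$\partial_ub_n=(w_n+\kappa)\,\partial_u\mathcal C+\kappa\,t_n[\partial_uP_L].\tag{9}$$
If $u$ is a shift, (6) and (8) bound the last term by $O(\delta)\,|\partial_u\mathcal C|$. This gives pass-through $\kappa$ with error $O(\delta)$, provided $b_n$ is convex in $\ell_n$.

*Convexity.* Differentiate the first identity of (5) along $u$ and use the second. This shows that the polynomial $\partial_uP_L$ has zero gradient at the point $L$. Differentiating (9) therefore gives
$$\partial_u^2b_n=(w_n+\kappa)\sum_hC_h''(L^h)(u^h)^2+\kappa\,t_n[\partial_u^2P_L].$$
The last term is $O(\delta|u|^2)$, so $b_n$ is convex in $\ell_n$ for small $\delta$.

*Comparison with $\kappa^*$.* Convexity gives $\sum_nr_n\le\Gamma(L)$, so $\kappa^*\ge\kappa_\infty$. If $\kappa_\infty<1$, choose $L$ with $\mathcal C(L)=\kappa_\infty\Gamma(L)$ and set $\ell_n=w_nL$. Moving all the energy of $n$ to the hour of least marginal cost shows that $r_n\ge w_n\Gamma(L)-O(w_n^2)$. Hence $\kappa^*\le\kappa_\infty+O(\delta)$. Thms. 1 and 2 finish the proof. ∎

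When the costs have linear pieces, the conclusion can fail completely.

**Theorem 6.** *Suppose that, for some $L\in\Delta$ and some shift $v$, the points $L+tv$ with $|t|\le t_0$ lie in $\Delta$, where $t_0>0$. Suppose that $c(t)=\mathcal C(L+tv)$ is constant on $[-t_0,0]$ and strictly increasing on $[0,t_0]$. Then $\sigma^*\le\Phi(1/N)$. For continuously differentiable costs, the equal split $b_n=\mathcal C/N$ attains this bound.*

*Proof:* Let a mechanism guarantee the social share $\Phi(\kappa)>0$. On a segment along which one consumer shifts load, any minimizer $s$ of the system cost also minimizes her bill $f$. To see this, freeze the others and make $s$ her preferred point. Every other point has $G<0$, so $s$ is the equilibrium. Hence $f(s)\le f(t)+\omega(t-s)^2$ for all $t$ and all $\omega>0$.

Take a small $\eta>0$ and the profile $\ell_n=w_n(L+\eta v)$. For a set $T$ of consumers, obtain $\ell^T$ by subtracting $\eta v$ from the profile of each member of $T$. Then
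$$\sum_T(-1)^{|T|}\mathcal C(\ell^T)=c(\eta)-c(0)=:d>0 .$$
In the same alternating sum for $b_n$, pair each $T\not\ni n$ with $T\cup\{n\}$. If $T\ne\emptyset$, the cost is constant between the two profiles, so the pair cancels. For $T=\emptyset$, the bill is minimal at $\ell^{\{n\}}$, so the pair contributes at least $\kappa d$ by Lemma 1.

Budget balance gives $d\ge N\kappa d$. The last claim follows from Thm. 2. ∎

The hypothesis holds, for example, when all hours share a cost that is linear up to a threshold $x_0$ and strictly convex beyond it, with $x_0<E<Hx_0$. If this cost is differentiable and energies are equal, DP has the best possible social share.

## V. Results on a Simplified Framework

We return to the two-period framework of [1]. There are a peak hour $P$ and an off-peak hour $O$, with $C_h(x)=x^2$. We take $E_n=1$ and $N\ge3$.

### A. Comparison of the mechanisms

**Corollary 3.** *In this framework, $\kappa^*=N/(2N-2)$.*

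*Proof:* Identity (4) holds for every $\kappa$. For $\kappa\ge\frac12$, it shows that it suffices to check $\kappa\sum_nr_n\le\mathcal C$ at symmetric profiles. Let each peak load be $\frac12+u$, with $0\le u\le\frac12$ by symmetry of the hours. Then
$$\mathcal C=N^2(\tfrac12+2u^2),\qquad r_n=2N^2u^2-2\big((N-1)u-\tfrac12\big)_+^2 .$$
For $\kappa=N/(2N-2)$, the condition reads $r_n/2\le(N-1)(\frac12+2u^2)$.

If $(N-1)u<\frac12$, the left side is at most $9/16$ and the condition holds. Otherwise the right side exceeds the left by $(N-1)(\frac12-u)+\frac14-u^2$. This is nonnegative and vanishes at $u=\frac12$. ∎

For $N=5$, the size used in the example of [1], the guarantees are as follows.

| Mechanism | Guaranteed social share |
|---|---|
| HP | none: the gain can be negative |
| DP | $9/25=36\%$ |
| Thm. 3 (optimal) | $55/64\approx86\%$ |

For the HP entry, take positive weights, $\mathcal L_n=\Delta_n$ and preferred peak loads $(1,0,\frac12,\frac12,\frac12)$. This profile is the unique social optimum, but the first consumer gains by leaving it.

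In the example of [1], all consumers prefer the peak hour and $\omega_n=1$. Under exact pass-through $\kappa$ and for $0<\alpha<1$, the equilibrium is symmetric and
$$L^P-L^O=\frac{N\alpha}{\alpha+(1-\alpha)N\kappa}.$$
The equilibria computed in [1] correspond to $\kappa=1/N$ for DP and $\kappa=(N+1)/(2N)$ for HP. Both values are below $\kappa^*<1$. By the argument of Cor. 2, the mechanism of Thm. 3 has strictly lower system and social costs than both in this example, at every $\alpha\in(0,1)$.

### B. Gains of a fixed relative size

The proof of Thm. 1 uses a single flexible consumer and a very small gain. For convex bills, the limit $3/4$ persists when the gain at stake is a fixed fraction of the system cost.

**Theorem 7.** *For every $\eta>0$ there is $\gamma>0$ with the following property. In the framework of this section, for all large $N$ and every mechanism with $b_n$ convex in $\ell_n$, there are preferences with a common weight and a NE $x$ such that*
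$$G(\ell^*)\ge\gamma\,\mathcal C(\hat\ell),\qquad G(x)\le(\tfrac34+\eta)\,G(\ell^*).$$

*Proof:* Describe profiles by their peak loads $x_n\in[0,1]$, and note that $\mathcal C\le N^2$. Fix a large integer $M$. Draw the $x_n$ independently, equal to $j/M$ with probability $M^{-2}$ for each $1\le j<M$, and to $1$ otherwise. Let $F=\{n:x_n<1\}$.

For $n\in F$, let $2N\mu_n$ be the positive part of the left derivative of $b_n$ in $x_n$. Convexity and $b_n\ge0$ give
$$\frac{2N}{M}\sum_{j=1}^{M-1}\mu_n(j/M,x_{-n})\le b_n(1,x_{-n}).$$
Since $x_n=1$ with probability at least $1-1/M$, we also have $\sum_n\mathbb E\,b_n(1,x_{-n})\le N^2/(1-1/M)$. Hence
$$\mathbb E\sum_{n\in F}\mu_n\le\frac{N}{2(M-1)}.$$

For large $N$, we have $|F|=(N/M)(1+O(1/M))$ with probability at least $1-1/M$. So some outcome $x$ has such a set $F$, with the mean of $\mu_n$ over $F$ at most $\frac12+O(1/M)$. Let $F'=\{n\in F:\mu_n\le1\}$. Then $|F'|\ge|F|/3$, and the same bound on the mean holds over $F'$.

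Freeze the consumers outside $F'$. Give each $n\in F'$ the preferred load $\hat x_n=x_n+\mu_n/M$, the feasible interval $[x_n-1/M,\hat x_n]$ and the discomfort $MN(t-\hat x_n)^2$. The discomfort has slope $-2N\mu_n$ at $x_n$, so $x$ is a NE by convexity.

On the feasible set, the slope of $\mathcal C$ in the total peak load lies between $2N(1-O(1/M))$ and $2N$. Jensen's inequality gives
$$G(x)\le\frac NM\sum_{n\in F'}\mu_n(2-\mu_n)\le\frac NM|F'|\Big(\frac34+O(1/M)\Big).$$
Moving each $n\in F'$ to $\hat x_n-1/M$ shows that
$$G(\ell^*)\ge\frac NM|F'|\big(1-O(1/M)\big)\ge\frac{N^2}{4M^2}.$$
Choose $M$ large in terms of $\eta$, and $\gamma=1/(4M^2)$. ∎

## VI. Conclusion

With quadratic discomfort and nonnegative, balanced bills, the gain that DR can guarantee is limited by the ratio $\kappa^*$ of system cost to avoidable costs. The limit is attained for quadratic costs with nonnegative coefficients and at least three equal energies. It is attained asymptotically, as consumers become small, for all smooth costs with positive second derivative. In these cases a provider can keep the optimality of DP without preferences and still secure a share of the gain that does not vanish with $N$.

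Several questions remain open. We do not know the exact finite-$N$ value of a given environment with unequal energies. The mechanism of Thm. 5 comes from an existence argument, and we have not shown that its equilibrium is unique or reached by best responses. Finally, our bills contain terms that depend only on other consumers. Further fairness requirements, or a right to leave the program, may lower the attainable share.
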